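# Vehicle-Target Assignment With Engagement Costs: Four Ways to Guarantee a Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

*We consider vehicles that each select one target and are paid by a local rule that depends on their own type and the types of their teammates. We ask which sets of rules guarantee a pure Nash equilibrium for all ranges, target values, target-specific vehicle types, and vehicle-specific engagement costs. We give a complete answer when the rules are ordered, meaning that a vehicle's pay never rises when a teammate becomes more capable. The guarantee holds if and only if all the rules lie in the same one of four classes: marginal contribution rules, serial rules, and two classes on which a deferred acceptance negotiation succeeds. The same answer holds without any order on the types, except for a family of designs defined by exact ties, which we leave unclassified. Finally, for the weapon-target model, we show that exactly two continuous rules divide the expected value of an engagement among the team and have this guarantee. They are the Shapley value and the Moulin–Shenker serial rule.*

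## 1 Introduction

In the game-theoretical approach to vehicle-target assignment, a planner gives each vehicle a utility function that can be evaluated locally, and the vehicles negotiate until none wants to change its target. Arslan, Marden, and Shamma [1] introduced this formulation and observed that it can fail at the first step. If the value of an engagement is split equally among distinguishable vehicles, there may be no pure Nash equilibrium to agree on. If each vehicle is paid its marginal contribution, the result is a potential game [2], and an equilibrium exists. This raises the basic question of utility design: which local payment rules guarantee that an agreement is possible?

The question is settled when an agent may select several resources at once. Extending Chen, Roughgarden, and Valiant [3], Gopalakrishnan, Marden, and Wierman [4] showed that only generalized weighted Shapley values have the guarantee, so a potential is necessary.

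A vehicle, however, selects a *single* target, and then a potential is not necessary. Equilibria also exist under player-specific congestion [5], under priorities [6,7], and under certain other sharing rules [8]. The closest earlier work is that of Gopalakrishnan, Nixon, and Marden [9], who identify the single-selection characterization as open and obtain partial results that again lead to weighted Shapley values. Characterizations are known within particular models, such as weighted congestion games [10,11] and resource graph games [12].

This paper classifies single-selection rules with no assumption on their functional form. The main result, Theorem 3.1, concerns sets of rules in which every rule is ordered by capability. It also covers every other set of rules outside an explicit family defined by exact ties. Such a set guarantees an equilibrium if and only if its rules are all *marginal*, all *serial*, all *rejection-safe*, or all *acceptance-safe*. None of the four classes can be omitted.

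Theorem 6.1 treats the weapon-target model of [1] and needs no ordering assumption. Among continuous budget-balanced rules, exactly two have the guarantee: the Shapley value and the serial rule of Moulin and Shenker [13].

The guarantee is required over all instances in which a vehicle's type may depend on the target, as kill probabilities do in [1], and in which vehicles have individual engagement costs. The necessity proofs use both features, which are absent from the model of [4]. We do not claim necessity without them.

Several tools are borrowed. The negotiations are forms of deferred acceptance [14,15]. The existence proof for serial rules convexifies and then rounds, as in the theory of markets with indivisible goods [16]. The necessity proof, which is the main contribution, uses the familiar device of geometrically scaled gadgets and a hat-guessing strategy from [17].

Section 2 describes the model. Section 3 defines the four classes and states the classification. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats weapon-target assignment, and Section 7 concludes.

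## 2 Game-Theoretical Formulation

For a finite multiset $x$, let $x+s$ denote $x$ with one more copy of $s$.

DEFINITION 2.1 (RULES AND DESIGNS). *A* rule *$f$ consists of a set of types and a real number $f(t\mid x)$ for every type $t$ and every finite multiset $x$ of types. A* design *$\mathcal F$ is a nonempty set of rules.*

Here $f(t\mid x)$ is the pay, per unit of target value, of a vehicle of type $t$ whose teammates have the types $x$. A teammate of the same type is called a *twin*.

An *instance* of $\mathcal F$ has finitely many vehicles $i$ and targets $j$. Target $j$ has a value $V_j>0$ and a rule $f^j\in\mathcal F$. Vehicle $i$ has a range $\mathcal A_i$, which contains the null target $0$. It has a cost $c_{ij}\in\mathbb R$ for every $j\in\mathcal A_i$, and a type $t_{ij}$ of the rule $f^j$ for every non-null $j\in\mathcal A_i$. Under an assignment profile $a$, its utility is

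$$U_i(a)=\begin{cases}V_j\,f^j\big(t_{ij}\mid \{t_{kj}:k\ne i,\ a_k=j\}\big)-c_{ij}, & a_i=j\neq0,\\ -c_{i0}, & a_i=0,\end{cases}\tag{1}$$

where the braces denote a multiset. A vehicle with $a_i=0$ is *idle*. Adding a constant to all the costs of one vehicle does not change its preferences, so costs could be taken nonnegative. An *equilibrium* always means a pure Nash equilibrium.

DEFINITION 2.2 (GUARANTEED AGREEMENT). *A design* guarantees agreement *if every instance of it has an equilibrium.*

We can *forbid* a vehicle to idle by making $c_{i0}$ so large that idling is strictly dominated. To *anchor* a multiset $x$ at a target means to add vehicles of those types that can reach no other target and are forbidden to idle.

## 3 Utility Design

**3.1 Marginal Rules.** A rule is *marginal* if $f(t\mid x)=\Phi(x+t)-\Phi(x)$ for some function $\Phi$. The wonderful life utility used in [1] is an example, and so is the Shapley value [18]. The following facts are standard [2,18].

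PROPOSITION 3.1. *A design of marginal rules guarantees agreement. A rule is marginal if and only if, for all $x,s,t$,*

$$f(t\mid x+s)-f(t\mid x)=f(s\mid x+t)-f(s\mid x).\tag{2}$$

*Proof.* If $x_j$ is the multiset of types at target $j$, then $\sum_jV_j\Phi^j(x_j)-\sum_ic_{ia_i}$ is a potential, and any maximizer is an equilibrium. A marginal rule clearly satisfies (2). Conversely, build a multiset one element at a time, and let $\Phi$ be the sum of the pays that the elements receive on arrival. By (2), exchanging two consecutive arrivals leaves the sum unchanged, so $\Phi$ is well defined. □

**3.2 Serial Rules.** A rule is *congestive* if $f(t\mid x+s)\le f(t\mid x)$ for all $x,s,t$. It is *ordered* if its types have a total preorder $\preceq$, interpreted as capability, such that

$$s\preceq u\ \Rightarrow\ f(t\mid x+u)\le f(t\mid x+s)\quad\text{for all }x,t.$$

DEFINITION 3.1 (SERIAL RULES). *A rule is* serial *if it is congestive and is ordered by a preorder for which $f(t\mid x+s)=f(t\mid x+t)$ whenever $s\succeq t$.*

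Under a serial rule, every stronger teammate counts as a twin. For example, pay may be a type-specific nonincreasing function of the number of teammates, as in [5], or of the number of teammates of equal or higher rank.

**3.3 Rejection-Safe and Acceptance-Safe Rules.** A *pool* for $f$ is a finite set $P$ of vehicles, each with a type $t_i$ and a real *aspiration* $\theta_i$. For $K\subseteq P$, let $f_i(K)$ be the pay of $i$ when its teammates are $K\setminus\{i\}$. We require $\theta_i\ne f_i(K)$ for all $i$ and $K$. The vehicles that want to enter $K$ and those that want to leave it are

$$\mathrm{In}(K)=\{i\notin K:f_i(K)>\theta_i\},\qquad \mathrm{Out}(K)=\{i\in K:f_i(K)<\theta_i\}.$$

DEFINITION 3.2 (SAFE RULES). *A rule is* rejection-safe *if it is congestive and, for every pool $P$ and every $X\subseteq P$,*

$$\big[\ \forall\, l\in X\ \ \exists\, K_l\subseteq P:\ \mathrm{In}(K_l)\cap X=\{l\}\ \big]\ \Rightarrow\ \mathrm{Out}(X)=\emptyset.\tag{3}$$

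*It is* acceptance-safe *if it is congestive and, for every pool $P$ and every $X\subseteq P$,*

$$\big[\ \forall\, l\in X\ \ \exists\, K_l\subseteq P:\ \mathrm{Out}(K_l)\cap X=\{l\}\ \big]\ \Rightarrow\ \mathrm{In}(P\setminus X)=\emptyset.\tag{4}$$

Condition (3) says that a team with a discontented member has a member who can be dismissed for good: whenever that vehicle wants to enter a set, some other member of the team wants to enter it too. Condition (4) is the mirror image.

**3.4 The Classification.** Consider two teammates of types $t$ and $u$, with further teammates $x$. What each gains when the other is replaced by a vehicle of type $s$ is

$$d_1=f(t\mid x+s)-f(t\mid x+u),\qquad d_2=f(u\mid x+s)-f(u\mid x+t).\tag{5}$$

Call a rule *isosceles* if it is congestive and, for all $x,s,t,u$, the inequality $d_1<0$ implies the exact tie $d_2=0$. Taking $u=t$ shows that an isosceles rule satisfies

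$$f(t\mid x+s)\ge f(t\mid x+t)\quad\text{for all }x,s,t.\tag{6}$$

Serial rules also satisfy (6).

THEOREM 3.1. *A design $\mathcal F$ guarantees agreement if one of the following holds:*

1. *every rule of $\mathcal F$ is marginal;*
2. *every rule of $\mathcal F$ is serial;*
3. *every rule of $\mathcal F$ is rejection-safe;*
4. *every rule of $\mathcal F$ is acceptance-safe.*

*Conversely, assume that every rule of $\mathcal F$ is ordered, or that some rule of $\mathcal F$ is not isosceles. If $\mathcal F$ guarantees agreement, then one of the four conditions holds.*

**3.5 Comparisons.** The next examples show that each of the four classes is needed.

*Example 3.1.* Take types $1\prec2\prec3$. Let $f(1\mid x)=0$ and $f(2\mid x)=-|x|$, and let $f(3\mid x)$ be minus the number of elements of $x$ of type 2 or 3. This rule is serial, and it violates (2) for types 1 and 2.

Consider the pool $\{i,i',k,l\}$ with types $1,1,2,3$, with $\theta_k=-3/2$ and all other aspirations $-1/2$. Let $X=\{k,l\}$. The sets $K_k=\{l\}$ and $K_l=\{i,i'\}$ violate (3). The sets $K_k=\{i,i',k\}$ and $K_l=\{k,l\}$ violate (4). Thus the rule is only serial.

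*Example 3.2.* Take two types $A$ and $B$. Let $f(t\mid x)=-1$ if $x$ has a repeated type, and let $g(t\mid x)=-1$ if $x$ contains the type other than $t$. In all other cases the pay is 0. Both rules are congestive, and both violate (2) and (6).

The rule $f$ is rejection-safe. Assume the premise of (3), and fix $l\in X$. If $f_l(K_l)=-1$, then $l$ is content in every team. Otherwise $K_l$ offers the maximum pay to every outsider, so all members of $X\setminus K_l$ want to enter it. Then $X\setminus\{l\}\subseteq K_l$, and $l$ is content in $X$.

The rule $g$ is acceptance-safe. Assume the premise of (4), and fix $l\in X$. If $g_l(K_l)=0$, then $l$ never wants to enter. Otherwise $K_l$ contains a vehicle $k$ of the other type, which receives the minimum pay there. If $k$ were in $X$, it would belong to $\mathrm{Out}(K_l)$. Hence $k\in P\setminus X$, and $l$ does not want to enter $P\setminus X$.

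Now take the pool $\{A_1,A_2,B_1,B_2\}$ with aspirations $-1/2$, and let $X=\{A_1,B_1\}$. The sets $\{A_1,B_1,B_2\}$ and $\{B_1,A_1,A_2\}$ violate (4) for $f$. The sets $\{A_2\}$ and $\{B_2\}$ violate (3) for $g$. By Theorem 3.1, each of $f$ and $g$ guarantees agreement alone, but $\{f,g\}$ does not.

*Example 3.3.* The wonderful life utility for kill probabilities is the marginal rule $f(t\mid x)=t\prod_{s\in x}(1-s)$. For $u<s<t$ it has $d_1<0<d_2$. By Theorem 5.1(a) below, adding any nonmarginal rule to it destroys the guarantee. It therefore belongs to none of the other three classes.

The assumption in the converse cannot simply be deleted. Form a rule with six types from two copies of Example 3.1 that ignore each other. It guarantees agreement, since every target acts as two separate targets. It is not serial, because the two copies of type 2 each prefer the other to a twin. It inherits the other three failures from Example 3.1.

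## 4 Negotiation Mechanisms and Existence

In this section, each vehicle's null target is treated as a private target with a constant rule. Such a rule is serial, rejection-safe, and acceptance-safe. Let $P_j$ be the set of vehicles that have $j$ in range.

Call the costs *generic* if no vehicle can obtain the same utility at two different targets. Every cost vector is a limit of generic ones, there are finitely many profiles, and the equilibrium inequalities are weak. Hence existence for generic costs implies existence for all costs.

In both negotiations below, each vehicle $i$ keeps an aspiration $\theta_i$ that differs from all its finitely many possible utilities. This makes each $P_j$ a pool with aspirations $(\theta_i+c_{ij})/V_j$ and associated sets $\mathrm{In}_j$ and $\mathrm{Out}_j$. Each target holds a tentative team $S_j\subseteq P_j$. Suppose that the teams partition the vehicles and that $\mathrm{In}_j(S_j)=\mathrm{Out}_j(S_j)=\emptyset$ for all $j$. Then the teams form an equilibrium, because each vehicle gets more than its aspiration and would get less by deviating.

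**4.1 Descending Aspirations.** Start with aspirations above all utilities and with empty teams. While some vehicle $i$ is in no team, do the following.

1. Lower $\theta_i$ just past the next possible utility of $i$. This utility belongs to a single target $j$.
2. Replace $S_j$ by a minimal subset of $S_j\cup\{i\}$ that meets every nonempty set $\mathrm{In}_j(K)$, $K\subseteq P_j$.

THEOREM 4.1. *For rejection-safe rules and generic costs, this negotiation ends at an equilibrium.*

*Proof.* We maintain three properties: the teams are disjoint, $\mathrm{Out}_j(S_j)=\emptyset$, and $S_j$ meets every nonempty $\mathrm{In}_j(K)$. They hold initially.

If $i$ is in no team, the third property at its null target shows that $\theta_i$ exceeds its idle utility. Thus step 1 is possible. It changes the sets $\mathrm{In}$ and $\mathrm{Out}$ only at $j$, where each $\mathrm{In}_j(K)$ can only gain $i$. Thus step 2 is possible. By minimality, the new $S_j$ satisfies the premise of (3), so $\mathrm{Out}_j(S_j)=\emptyset$. The teams remain disjoint.

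Each possible utility is passed at most once, so the negotiation ends, with every vehicle in one team. The set $\mathrm{In}_j(S_j)$ is disjoint from $S_j$, so it is empty by the third property. □

**4.2 Ascending Aspirations.** Start with aspirations below all utilities and with $S_j=P_j$. While some vehicle $i$ is in two or more teams, do the following.

1. Raise $\theta_i$ just past the next possible utility of $i$. This utility belongs to a single target $j$.
2. Choose a minimal subset $X$ of $(P_j\setminus S_j)\cup\{i\}$ that meets every nonempty $\mathrm{Out}_j(K)$, and set $S_j=P_j\setminus X$.

THEOREM 4.2. *For acceptance-safe rules and generic costs, this negotiation ends at an equilibrium.*

*Proof.* We maintain that every vehicle is in some team, that $\mathrm{In}_j(S_j)=\emptyset$, and that $P_j\setminus S_j$ meets every nonempty $\mathrm{Out}_j(K)$. These hold initially.

The last property implies $\mathrm{Out}_j(S_j)=\emptyset$, so step 1 is possible. That step affects only $j$, where each $\mathrm{Out}_j(K)$ can only gain $i$. Thus step 2 is possible. Minimality and (4) give $\mathrm{In}_j(S_j)=\emptyset$. Only $i$ can lose a place, and it loses at most one. The negotiation ends after finitely many steps, with every vehicle in exactly one team. □

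**4.3 Serial Rules.** For this class we use a fixed point argument.

THEOREM 4.3. *A design of serial rules guarantees agreement.*

*Proof.* Let $\mathcal L_j$ be the chain of sets $\{k\in P_j:t_{kj}\succeq t_{lj}\}$, $l\in P_j$. Let $\mathcal L_{ij}$ consist of those sets that contain $i$. Write $U_{ij}(K)$ for the utility of $i$ at $j$ with teammates $K\subseteq P_j\setminus\{i\}$.

Suppose that $|K\cap L|\ge|K'\cap L|$ for all $L\in\mathcal L_{ij}$. Replace every type $s\succeq t_{ij}$ by $t_{ij}$, which does not change the utility of $i$, and list both sets in decreasing order of type. The list for $K$ is at least as long as that for $K'$ and dominates it term by term. Hence $U_{ij}(K)\le U_{ij}(K')$. It follows that

$$U_{ij}(K)=G_{ij}\big((|K\cap L|)_{L\in\mathcal L_{ij}}\big)$$

for a nonincreasing function $G_{ij}$ on integer vectors. Indeed, let $G_{ij}(n)$ be the largest $U_{ij}(K)$ with $|K\cap L|\ge n_L$ for all $L\in\mathcal L_{ij}$, or the minimum of $U_{ij}$ if there is no such $K$.

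For a fractional assignment $z\in\prod_i\Delta(\mathcal A_i)$, put $z_j(L)=\sum_{k\in L}z_{kj}$ and

$$\underline G_{ij}(z)=G_{ij}\big((\lfloor z_j(L)\rfloor)_L\big),\qquad \overline G_{ij}(z)=G_{ij}\big((\lceil z_j(L)\rceil-1)_L\big).$$

The interval $I_{ij}(z)=[\underline G_{ij}(z),\overline G_{ij}(z)]$ is nonempty. For $z'$ near $z$, floors can only fall and ceilings can only rise, so $I_{ij}(z')\subseteq I_{ij}(z)$. Thus $I_{ij}$ has a closed graph.

Let $\pi=(\pi_{ij})$ range over a compact box that contains all these intervals. Map $(z,\pi)$ to the set of $(z',\pi')$ such that $\pi'_{ij}\in I_{ij}(z)$ and each $z'_i$ is supported on $\arg\max_j\pi_{ij}$. Kakutani's theorem gives a fixed point $(z,\pi)$.

View $z$ as a flow. Vehicle $i$ sends $z_{ij}$ to a node representing the smallest set of $\mathcal L_{ij}$. Each set of $\mathcal L_j$ passes its flow to the next larger set, and the largest passes it to a sink. The flow out of $L\in\mathcal L_j$ is $z_j(L)$. By the integrality theorem for flows, there is an integer flow with the same unit supplies that rounds the flow on every arc up or down. It defines a profile $a$, with teams $S_j$, such that $z_{ia_i}>0$ and

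$$\lfloor z_j(L)\rfloor\le|S_j\cap L|\le\lceil z_j(L)\rceil .$$

If $a_i=j$ and $j'\in\mathcal A_i\setminus\{j\}$, then

$$U_{ij}(S_j\setminus\{i\})\ge\overline G_{ij}(z)\ge\pi_{ij}\ge\pi_{ij'}\ge\underline G_{ij'}(z)\ge U_{ij'}(S_{j'}).$$

Hence $a$ is an equilibrium. □

## 5 Necessity of the Four Classes

The next theorem holds for arbitrary rules.

THEOREM 5.1. *Assume that $\mathcal F$ guarantees agreement and contains a rule that is not marginal.*

*(a) Every rule of $\mathcal F$ is congestive and satisfies $d_1d_2\ge0$ in (5) for all $x,s,t,u$.*

*(b) If some rule of $\mathcal F$ is not isosceles, then all rules of $\mathcal F$ are rejection-safe or all are acceptance-safe.*

*Proof.* The proof shows that the guarantee extends to a larger class of games, in which counterexamples are easier to build.

A *switched instance* has ordinary vehicles, as in Sec. 2, and also *guests*, which make no decisions. A guest has one target, a type at that target, and a *switch*. The switch is a nondecreasing Boolean function of the idle indicators of the ordinary vehicles. The guest is present at its target exactly when its switch equals 1.

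An *equilibrium* of a switched instance is a profile of the ordinary vehicles from which none gains by deviating, with all other vehicles and all guests held in their current positions. A switched instance is *simple* if each switch is the idle indicator of one vehicle, called the guest's *trigger*, and different guests have different triggers.

The first claim uses a failure of (2) to transmit a signal with negligible effect on its sender.

CLAIM 5.1. *Every simple switched instance has an equilibrium.*

*Proof.* Choose $g\in\mathcal F$ and $x,s,t$ such that

$$\alpha=g(t\mid x+s)-g(t\mid x)\quad\text{differs from}\quad\beta=g(s\mid x+t)-g(s\mid x).$$

Suppose first that $\alpha=-\beta$. Anchor $x$ at a target with rule $g$, and add two vehicles of types $s$ and $t$. Give each an idle utility midway between its two possible utilities at the target. One of them wants to engage exactly when the other does, and the other wants the opposite. This instance has no equilibrium, which is a contradiction. We may therefore assume $|\alpha|>|\beta|$. Fix $\lambda>1$ with $\lambda|\beta|<|\alpha|$.

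Given a simple switched instance and $\varepsilon>0$, we build an ordinary instance. For each guest, add targets $R_1,\dots,R_n$, where $n$ is even. Target $R_m$ has rule $g$, value $v_m=\varepsilon\lambda^{m-1}$, and anchored types $x$. Two other vehicles can reach it: a *sender* of type $s$ and a *receiver* of type $t$. Let $e_m$ and $e'_m$ indicate their presence. Choose costs so that the receiver's utility at $R_m$ is $v_m\alpha(e_m-\frac12)$ and the sender's is $v_m\beta(e'_m-\frac12)$. The roles are filled as follows, and all the vehicles listed are forbidden to idle.

- The sender at $R_1$ is the trigger. This target replaces its idle option, and its former idle utility is added to its utility there.
- For $m<n$, a new vehicle is the receiver at $R_m$ and the sender at $R_{m+1}$.
- The receiver at $R_n$ is the guest, now an ordinary vehicle. Its other option is its original target, at zero cost. Let $e_{n+1}$ indicate that it takes this option.

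Take $n$ so large that $v_n|\alpha|/2$ exceeds the absolute value of every utility that the guest can get at its original target. We also have $v_m|\alpha|>v_{m+1}|\beta|$. Hence, in any equilibrium, the receiver of $R_m$ chooses $R_m$ exactly when $\alpha(e_m-\frac12)>0$. This gives $e_{m+1}=e_m$ if $\alpha<0$, and $e_{m+1}=1-e_m$ if $\alpha>0$. Since $n$ is even, $e_{n+1}=e_1$.

The ordinary instance has an equilibrium. Read "at $R_1$" as "idle." Then every guest obeys its switch, and no ordinary vehicle of the switched instance can gain more than $\varepsilon|\beta|/2$. The switched instance has only finitely many possible gains, so for small $\varepsilon$ this profile is an equilibrium. □

CLAIM 5.2. *Part (a) holds.*

*Proof.* Suppose that $f(t\mid x+s)>f(t\mid x)$. Take a target of value 1 with rule $f$, anchored types $x$, and a guest of type $s$. Let the trigger be a vehicle of type $t$ with zero engagement cost and an idle utility strictly between these two numbers. If it is idle, the guest is present and it wants to engage. If it engages, the guest is absent and it wants to idle. This contradicts Claim 5.1, so every rule is congestive.

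Next suppose that $d_1<0$ and $d_2\ne0$ in (5). Take a target of value 1 with anchored types $x$, a guest of type $s$, and two ordinary vehicles of types $t$ and $u$ with zero engagement costs. Give the first an idle utility strictly between $f(t\mid x+s)$ and $f(t\mid x+u)$. Give the second one strictly between $f(u\mid x+s)$ and $f(u\mid x+t)$. Call this configuration a *fork*.

Since $f$ is congestive, the first vehicle is idle in equilibrium exactly when the guest is present. The second therefore faces $x+s$ when the guest is present and $x+t$ otherwise. If $d_2>0$, it is idle exactly when the guest is absent. Making it the trigger contradicts Claim 5.1. Exchanging $t$ and $u$ exchanges $d_1$ and $d_2$, so $d_1d_2\ge0$ always. □

From now on, assume that some rule is not isosceles. By part (a), that rule has a fork with $d_1<0$ and $d_2<0$. *Both* vehicles of this fork are idle exactly when its guest is present.

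For the same rule, $f(t\mid x+s)<f(t\mid x)$. We can therefore give any vehicle a *blockable target*. This is a target of its own, with $x$ anchored, at which it has type $t$ and all guests have type $s$. By choosing the value and the cost, we make its utility there as high as we wish when no guest is present, and as low as we wish when at least one is.

CLAIM 5.3. *Every switched instance has an equilibrium.*

*Proof.* We convert the instance into a simple one. A fork whose guest is triggered by $i$ supplies two new vehicles with the same idle indicator as $i$. A tree of forks supplies any number of such copies.

Write each switch as a conjunction of clauses, each a disjunction of idle indicators. Empty conjunctions and empty clauses represent the constants. Add a vehicle with one blockable target per clause, each better than idling when unblocked and worse when blocked. The target for a clause has one guest per variable in the clause, triggered by a fresh copy of that variable. In equilibrium, the new vehicle is idle exactly when the switch equals 1. Make it the trigger of the original guest.

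The result is simple, so it has an equilibrium. No added vehicle or guest can reach an original target. Hence this equilibrium restricts to an equilibrium of the given instance. □

Call a Boolean function of the idle indicators *positive* if it is nondecreasing, and *negative* if it is nonincreasing. A *selector with $q$ colors* is a collection of targets, vehicles, and guests, together with Boolean inputs $w_1,\dots,w_q$, called *vetoes*, and Boolean *outputs* $o_1,\dots,o_q$. The outputs are functions of the selector's idle indicators. The switches are functions of these indicators and the vetoes. Whenever the guests obey their switches and the vehicles best respond, we require:

- **(S1)** If no veto is on, exactly one output is on.
- **(S2)** If $w_\kappa$ is the only veto that is on, then $o_\kappa$ is off.

A selector is *positive* if its outputs are positive and its switches become positive when positive functions are substituted for the vetoes. It is *negative* if its outputs are negative and its switches become positive when negative functions are substituted.

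The next two claims extract selectors from failures of (3) and (4). Both use the following observation. Let the members of a set $X$ in a pool choose between idling, with utility $\theta_i$, and one target of value 1 at zero cost. Some other members of the pool may be anchored there. This *entry game* is an instance of $\mathcal F$, so it has an equilibrium. Moreover, no equilibrium team properly contains another. By congestiveness, a member of the larger team that is missing from the smaller would want to enter the smaller.

CLAIM 5.4. *If some rule is not rejection-safe, there is a positive selector.*

*Proof.* Take $f$, $P$, $X$, and sets $K_l$ that violate (3). Start from the entry game on $X$ with nothing anchored, and let $S_1,\dots,S_q$ be its equilibrium teams. Since $\mathrm{Out}(X)\ne\emptyset$, we can choose $l(\kappa)\in X\setminus S_\kappa$ for every color $\kappa$. Let $o_\kappa$ be on when all members of $X\setminus S_\kappa$ are idle.

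Say that $k\in P$ is *requested* if $k\in K_{l(\kappa)}$ for some veto $w_\kappa$ that is on. For every $k\in P$, add a guest of type $t_k$ at the target. If $k\notin X$, this guest is present when $k$ is requested. If $k\in X$, it is present when $k$ is requested and $k$ itself is idle. The sign conditions for a positive selector hold.

With no veto on, there are no guests, and the team is some $S_\kappa$. Output $o_{\kappa'}$ is on exactly when $S_\kappa\subseteq S_{\kappa'}$, that is, when $\kappa'=\kappa$. This proves (S1).

Let $w_\kappa$ be the only veto on, and put $l=l(\kappa)$. Every member of $K_l$ is represented at the target exactly once, by itself or by a guest, and no other guest is present. Every $k\in X\setminus K_l$ other than $l$ has $f_k(K_l)<\theta_k$, so it is idle by congestiveness. Thus $l$ faces exactly the types of $K_l$, and it engages. Hence $o_\kappa$ is off. □

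CLAIM 5.5. *If some rule is not acceptance-safe, there is a negative selector.*

*Proof.* Take $f$, $P$, $X$, and sets $K_l$ that violate (4). Let $S_1,\dots,S_q\subseteq X$ be the sets that engage in the equilibria of the entry game on $X$ with $P\setminus X$ anchored. They are nonempty because $\mathrm{In}(P\setminus X)\ne\emptyset$. Choose $l(\kappa)\in S_\kappa$. Let $o_\kappa$ be on when no member of $S_\kappa$ is idle.

Say that $k\in P$ is *dismissed* if $k\notin K_{l(\kappa)}$ for some veto $w_\kappa$ that is on. Turn every $k\in P\setminus X$ into a guest that is present unless it is dismissed. Give every $k\in X$ a blockable target with one guest, which is present unless $k$ is dismissed. Make this target strictly best for $k$ when unblocked, and strictly worst when blocked. The sign conditions for a negative selector hold.

With no veto on, the members of $X$ play the entry game, and some $S_\kappa$ engages. Output $o_{\kappa'}$ is on exactly when $S_{\kappa'}\subseteq S_\kappa$. This proves (S1).

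Let $w_\kappa$ be the only veto on, and put $l=l(\kappa)$. No member of $P\setminus K_l$ is at the main target, and all members of $K_l\setminus X$ are. Every $k\in K_l\cap X$ other than $l$ has $f_k(K_l)>\theta_k$, so it engages by congestiveness. Thus $l$ faces exactly $K_l\setminus\{l\}$ and prefers idling. Its blockable target is blocked, so it is idle. Hence $o_\kappa$ is off. □

The number of colors in these selectors is uncontrolled. The last claim reduces it to two, using the hat-guessing strategy for complete bipartite graphs from [17].

CLAIM 5.6. *Every positive or negative selector yields a selector of the same sign with two colors.*

*Proof.* Let $[q]$ be the set of colors, and let $\Psi$ be the set of all maps $\psi:[q]^q\to[q]$. For $\eta\in[q]^\Psi$, put

$$Z(\eta)=\{\xi\in[q]^q:\psi(\xi)\ne\eta_\psi\text{ for all }\psi\in\Psi\}.$$

Any $q$ distinct vectors are mapped onto $[q]$ by some $\psi$, so $|Z(\eta)|<q$. List the elements of $Z(\eta)$, and choose $h(\eta)\in[q]^q$ that agrees with the $m$th element in coordinate $m$.

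Say that $(\xi,\eta)$ has a *left hit* if $\xi_m=h_m(\eta)$ for some $m$. Say that it has a *right hit* if $\eta_\psi=\psi(\xi)$ for some $\psi$. By construction, every pair has a left hit or a right hit.

Take $q$ left copies of the selector, indexed by $m$, and one right copy for each $\psi\in\Psi$. Call $\xi$ *displayed* if output $\xi_m$ of left copy $m$ is on for every $m$. Define displayed $\eta$ in the same way. Given new vetoes $w_1$ and $w_2$, connect the copies as follows.

- Veto $\kappa$ of left copy $m$ is on when $w_1$ is on and some displayed $\eta$ has $h_m(\eta)=\kappa$.
- Veto $\kappa$ of right copy $\psi$ is on when $w_2$ is on and some displayed $\xi$ has $\psi(\xi)=\kappa$.
- The new output $o_1$ is on when some displayed pair has a left hit.
- The new output $o_2$ is on when some displayed pair has no left hit.

These are nondecreasing functions of $w_1$, $w_2$, and the old outputs, so the sign is preserved.

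If neither veto is on, exactly one pair is displayed, and (S1) follows. If only $w_1$ is on, exactly one $\eta$ is displayed, and left copy $m$ has the single veto $h_m(\eta)$. By (S2) for the copies, no displayed pair has a left hit, so $o_1$ is off. If only $w_2$ is on, the same argument shows that no displayed pair has a right hit. Every displayed pair then has a left hit, so $o_2$ is off. □

*Final Step: Constructing a Game Without an Equilibrium.* Suppose that some rule is not rejection-safe and some rule is not acceptance-safe. Then there are a positive and a negative selector with two colors each. Denote their outputs by $o_\kappa$ and $o'_\kappa$, respectively, and write $\bar\kappa=3-\kappa$.

Add two vehicles, each with one blockable target and one guest, so that each is idle exactly when its guest is present. Use their idle indicators $w_1,w_2$ as the vetoes of the positive selector. Give the negative selector the vetoes

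$$w'_\kappa=\neg(o_\kappa\vee w_{\bar\kappa}),$$

which are negative functions. Give the guest of added vehicle $\kappa$ the switch $\neg(o'_{\bar\kappa}\vee w'_\kappa)$, which is positive. By Claim 5.3 there is an equilibrium, and in it

$$w_\kappa=\neg(o'_{\bar\kappa}\vee w'_\kappa),\qquad\kappa=1,2.\tag{7}$$

There are three cases.

1. Both $w_1$ and $w_2$ are on. Then $w'_1=w'_2=0$, so some output $o'_{\bar\kappa}$ is on. Equation (7) gives $w_\kappa=0$.
2. Only $w_\kappa$ is on. Then $o_\kappa=0$, so $w'_\kappa=1$. Equation (7) gives $w_\kappa=0$.
3. Neither is on. Then $o_\kappa=1$ and $o_{\bar\kappa}=0$ for some $\kappa$. Hence $w'_\kappa=0$ and $w'_{\bar\kappa}=1$, so $o'_{\bar\kappa}=0$. Equation (7) gives $w_\kappa=1$.

Each case is contradictory. This proves part (b). □

*Proof of Theorem 3.1.* Sufficiency follows from Proposition 3.1 and Theorems 4.1–4.3. For the converse, let $\mathcal F$ guarantee agreement and contain a nonmarginal rule. If some rule is not isosceles, Theorem 5.1(b) gives condition 3 or 4. Otherwise every rule is isosceles and, by assumption, ordered. For $s\succeq t$, the order gives the reverse of inequality (6). Equality follows, so every rule is serial. □

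## 6 Weapon-Target Assignment

In the weapon-target model, the type of a vehicle at a target is its kill probability $p\in(0,1)$. A team with types $y$ destroys the target with probability $W(y)=1-\prod_{p\in y}(1-p)$. A rule on these types is *budget-balanced* if the pays in every team $y$ sum to $W(y)$. It is *continuous* if, for each team size, pay is a continuous function of the types. Consider

$$f_{\rm Sh}(p\mid x)=p\int_0^1\prod_{s\in x}(1-qs)\,dq,\qquad f_{\rm Ser}(p\mid x)=\int_0^p\prod_{s\in x}\big(1-\min\{s,q\}\big)\,dq.\tag{8}$$

The first is the Shapley value. The second is the Moulin–Shenker formula [13] applied to $W$. Both are budget-balanced, as one sees by integrating over $[0,1]$ the derivatives in $q$ of $1-\prod_{p\in y}(1-qp)$ and of $1-\prod_{p\in y}(1-\min\{p,q\})$.

THEOREM 6.1. *A design of continuous budget-balanced rules for the weapon-target model guarantees agreement if and only if it is $\{f_{\rm Sh}\}$ or $\{f_{\rm Ser}\}$.*

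*Proof.* The rule $f_{\rm Sh}$ is marginal, with $\Phi(y)=\int_0^1q^{-1}\big[1-\prod_{p\in y}(1-qp)\big]dq$. The rule $f_{\rm Ser}$ is serial. This proves sufficiency.

For a marginal rule, budget balance reads $\sum_{p\in y}[\Phi(y)-\Phi(y-p)]=W(y)$. This determines $\Phi$ recursively up to a constant [18], so $f_{\rm Sh}$ is the only marginal candidate. If the design guarantees agreement and contains a nonmarginal rule, then every rule $f$ in it satisfies Theorem 5.1(a). We show that this forces $f=f_{\rm Ser}$.

For a team $(p_1,\dots,p_n)$ with $n\ge2$ and for members $k\ne i$, put

$$D_{ki}=f(p_k\mid x+p_i)-f(p_k\mid x+p_k),$$

where $x$ consists of the other $n-2$ types. The next claim says that every team has a member whom all the others count as a twin.

CLAIM 6.1. *In every team there is an $i$ with $D_{ki}=0$ for all $k\ne i$.*

*Proof.* Otherwise, choose for every $i$ a member $k(i)\ne i$ with $D_{k(i)i}\ne0$. Take a small closed box around the team on which all these quantities keep their signs.

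Fix $i$, put $k=k(i)$, and suppose that $D_{ki}>0$. At any point of the box, apply (5) with $t=p_k$, $u=p_i$, and $s$ close to $t$. Then $d_1$ is close to $-D_{ki}<0$, so $d_2\le0$. Thus, as a function of $p_k$, the pay of $i$ has a local maximum at every point of the box. A continuous function on a compact interval with this property is constant, since its set of minimizers is both open and closed. If $D_{ki}<0$, the same argument applies with local minima.

On the box, therefore, each member's pay is independent of one coordinate. Its alternating sum over the $2^n$ corners is zero. By budget balance, the alternating sum of $W$ is zero as well. But that sum equals, up to sign, the product of the side lengths of the box. This is a contradiction. □

We now show, by induction on $m$, that $f=f_{\rm Ser}$ on all teams whose types lie in a set $\{s_1<\dots<s_m\}$. For $m=1$, and for teams of size one, this follows from budget balance.

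Let $m\ge2$. Fix $s_2,\dots,s_m$ and a team size $n\ge2$, and let $s_1$ vary in $(0,s_2)$. There are finitely many teams of size $n$ with these types. Let $e(s_1)$ be the largest absolute difference between the pays of a member under $f$ and under $f_{\rm Ser}$ in these teams. Let $\gamma(s_1)$ be the smallest value of $D_{ki}$, computed for $f_{\rm Ser}$, over these teams and all pairs with $p_i<p_k$. The function $e$ is continuous. By (8), $\gamma$ extends to a continuous positive function on $[0,s_2)$.

CLAIM 6.2. *We have $e(s_1)\le ns_1$.*

*Proof.* Write a team as $y$ together with $r$ copies of $s_1$, where the types of $y$ are among $s_2,\dots,s_m$. By congestiveness, a member of $y$ receives at most its pay in $y$ alone, and a member of type $s_1$ receives at most $s_1$. These upper bounds sum to $W(y)+rs_1$, while the actual pays sum to at least $W(y)$. Each pay is therefore at most $rs_1$ below its bound. This applies to both rules, and the bounds are the same for both by the induction hypothesis. □

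CLAIM 6.3. *If $e(s_1)<\gamma(s_1)/2$, then $e(s_1)=0$.*

*Proof.* Under this hypothesis, $f$ has $D_{ki}>0$ whenever $p_i<p_k$. The member $i$ of Claim 6.1 must then have the largest type in its team. Consequently, the pay of any weaker member is unchanged when a teammate of the largest type is replaced by a twin. Repeating the replacement gives $f(p\mid x)=f(p\mid x\wedge p)$, where $x\wedge p$ replaces every $s\in x$ by $\min\{s,p\}$. The rule $f_{\rm Ser}$ satisfies the same identity.

Now proceed upward through $p=s_1,\dots,s_m$. In the team $(x\wedge p)+p$, the two rules already agree for all members of type less than $p$. The other members all have type $p$ and split the remaining budget equally. Hence the two rules agree for them too. □

*Final Step: Identifying the Serial Rule.* The function $e/\gamma$ is continuous on $(0,s_2)$. It tends to zero as $s_1\to0$, by Claim 6.2, and it takes no value in $(0,\frac12)$, by Claim 6.3. It is therefore identically zero. This completes the induction. □

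In particular, equal sharing and sharing in proportion to kill probability both fail to guarantee agreement. So does using the Shapley value at some targets and the serial rule at others.

## 7 Conclusions

We studied which local utilities guarantee an equilibrium when each vehicle selects one target, types are target-specific, and engagement costs are arbitrary. For ordered designs, and for all designs containing a rule that is not isosceles, exactly four classes have the guarantee. One rests on a potential, one on rounding a fractional equilibrium, and two on deferred acceptance. For the weapon-target model, continuity and budget balance reduce the choice to two formulas.

Three questions remain open. The first is to classify designs whose rules are all isosceles but not all ordered, where Sec. 3.5 shows that further cases occur. The second is necessity without engagement costs. The third concerns dynamics. The negotiations of Sec. 4 are finite, but we have not shown that they are efficient, or that the learning mechanisms of [1] converge outside the marginal class.

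## Nomenclature

- $f(t\mid x)$ = pay of type $t$ with teammate types $x$
- $x+s$, $x-s$ = multiset $x$ with one copy of $s$ added or removed
- $V_j$, $c_{ij}$, $t_{ij}$ = target value, engagement cost, and vehicle type
- $\mathrm{In}(K)$, $\mathrm{Out}(K)$ = vehicles that want to enter or leave $K$
- $\Delta(\mathcal A_i)$ = set of probability vectors on $\mathcal A_i$
- $[q]$ = $\{1,\dots,q\}$
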